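\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{\bf Monotonicity and Two-sided Bounds for the Gaussian Product Inequality with a Large Common Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Gaussian product inequality (GPI), proved recently by Ouimet and Greaves, shows that the ratio
$R(\alpha)=\E[\prod_{j=1}^d|X_j|^{\alpha}]/\prod_{j=1}^d\E[|X_j|^{\alpha}]$ is at least $1$ for every $\alpha>0$ and every centered real Gaussian vector with positive variances. We prove that there is an absolute constant $\alpha_0$ such that, in every dimension and for every such vector,
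$$
R(\beta)^{1/\beta}\ge R(\alpha)^{1/\alpha},\qquad \alpha_0\le\alpha<\beta,
$$
with equality only for independent coordinates. This is a sharp reverse H\"older inequality for products of real linear forms. For nonsingular covariance matrices and $\alpha\ge\alpha_0$, we also give a two-sided quantitative version of the GPI: $R(\alpha)^{1/\alpha}$ lies between $L(\alpha-K_0)^{1/(\alpha-K_0)}$ and $L(\alpha+K_0)^{1/(\alpha+K_0)}$, where $L$ is an explicit sum of $2^d$ exponentials and $K_0$ is an absolute constant. The proofs combine Stein's method on each orthant with a determinant identity for the sum over all orthants.
\end{abstract}

\noindent {\it MSC:} Primary 60E15; secondary 26D15, 62H05

\noindent {\it Keywords:} Gaussian product inequality, Quantitative inequality, Reverse H\"older inequality, Stein's method.

\section{Introduction}

Let $(X_1,\ldots,X_d)$ be a centered real Gaussian vector. The Gaussian product inequality (GPI) reads
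\begin{equation}\label{gpi}
\E\left[\prod_{j=1}^d|X_j|^{\alpha_j}\right]\ge\prod_{j=1}^d\E\left[|X_j|^{\alpha_j}\right],\qquad \alpha_1,\ldots,\alpha_d>0.
\end{equation}
Frenkel \cite{F08} proved it for $\alpha_j=2$ and conjectured it for any common even exponent. His motivation was the real linear polarization problem, which corresponds to letting the common exponent tend to infinity. The form \eqref{gpi} is due to Li and Wei \cite{LW12}. Three-dimensional cases were obtained by Lan et al. \cite{LHS20} and Herry et al. \cite{HMP22}. In 2026, Mart\'inez and Ortega-Moreno \cite{MO26} solved the polarization problem, and Ouimet and Greaves \cite{OG26} proved \eqref{gpi} in full.

It remains to understand how far apart the two sides of \eqref{gpi} are. Following the work of De et al. \cite{DNS20} on quantitative correlation inequalities, Hu et al. \cite{HZZ22} studied this question for $d=2$. Suppose that the variances are positive, and put
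\begin{equation}\label{ratio}
R(\alpha):=\frac{\E\left[\prod_{j=1}^d|X_j|^{\alpha}\right]}{\prod_{j=1}^d\E[|X_j|^{\alpha}]},\qquad \alpha>0.
\end{equation}
When $d=2$ and the correlation coefficient is $\rho$, Nabeya's formula \cite{N51} gives
\begin{equation}\label{nab}
R(\alpha)=F\left(-\frac\alpha2,-\frac\alpha2;\frac12;\rho^2\right),
\end{equation}
where $F$ is the hypergeometric function. One of the bounds derived from this formula in \cite{HZZ22} is $R(\alpha)\ge1+\alpha^2\rho^2/2$.

In this paper we study $R(\alpha)$ as a function of the exponent, in arbitrary dimension. Since $R(\alpha)^{1/\alpha}\to1$ as $\alpha\to0$, the GPI with common exponent $\beta$ is the limiting case $\alpha=0$ of the inequality
\begin{equation}\label{mono}
R(\beta)^{1/\beta}\ge R(\alpha)^{1/\alpha},\qquad \alpha<\beta.
\end{equation}
H\"older's inequality gives \eqref{mono} only up to a factor which is exponentially small in $d$. The closest earlier statement known to us is Pate's 1984 conjecture on permanents (see Zhang \cite[Section 7]{Z16}). It amounts to the analogue of \eqref{mono} for complex Gaussian vectors with $\alpha=2$ and $\beta$ an even integer, and Pate proved it for $\beta=4$.

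We will prove \eqref{mono} for real Gaussian vectors whenever $\alpha\ge\alpha_0$, where $\alpha_0$ depends neither on the dimension nor on the covariance matrix. In the same range, and for nonsingular covariance matrices, we will determine $R(\alpha)^{1/\alpha}$ up to a bounded shift of the exponent. We do not compute $\alpha_0$, and for $0<\alpha<\alpha_0$ we obtain \eqref{mono} only when $d=2$.

The difficulty lies in the uniformity. Laplace's method approximates the contribution of each orthant to $R(\alpha)$, but the error in the logarithm can be of order $d/\alpha$, whereas \eqref{mono} is an equality for independent coordinates. We show that this error consists of a linear term and a quadratic remainder in a certain matrix attached to the orthant. Both are then absorbed by an exact identity for the sum over the orthants, which we deduce from an orthogonality relation in \cite{OG26}.

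Section 2 contains the theorems and their corollaries. They are proved in Section 3, and Section 4 discusses the exponents which are not covered.

\section{Main results}

From now on, $(X_1,\ldots,X_d)$ is a centered real Gaussian vector with $d\ge2$ and positive variances. We denote its correlation matrix by $\Sigma=(\rho_{jk})$ and put $\rho_*:=\max_{j\ne k}|\rho_{jk}|$. The ratio \eqref{ratio} depends only on $\Sigma$. There exist absolute constants $\alpha_0>K_0>0$ for which all the following statements hold.

\begin{thm}\label{th-1}
For any $d$, any $\Sigma$ (possibly singular) and any real numbers $\beta>\alpha\ge\alpha_0$,
\begin{equation}\label{th-1-a}
R(\beta)^{1/\beta}\ge R(\alpha)^{1/\alpha}\exp\left\{\frac{\rho_*^2}{640}\left(\frac1\alpha-\frac1\beta\right)\right\}.
\end{equation}
In particular, $R(\alpha)^{1/\alpha}$ is strictly increasing on $[\alpha_0,\infty)$ unless $X_1,\ldots,X_d$ are independent.
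\end{thm}

Now let $\Sigma$ be nonsingular. For $\varepsilon\in\{-1,1\}^d$, the strictly convex function $\frac12u^T\Sigma u-\sum_j\log|u_j|$ has a unique critical point $u^\varepsilon$ in the orthant $\{u:\varepsilon_ju_j>0\ \mbox{for all}\ j\}$. It is characterized there by
\begin{equation}\label{crit}
u^\varepsilon_j\,(\Sigma u^\varepsilon)_j=1,\qquad j=1,\ldots,d.
\end{equation}
Define
$$
A_\varepsilon:=\diag(u^\varepsilon)\,\Sigma\,\diag(u^\varepsilon),\qquad
M_\varepsilon:=\prod_{j=1}^d\frac1{|u_j^\varepsilon|},\qquad
L(\alpha):=\sum_{\varepsilon}\frac{M_\varepsilon^{\alpha}}{\sqrt{2^d\det(I+A_\varepsilon)}}.
$$
Geometrically, $M_\varepsilon$ is the maximum of $|x_1\cdots x_d|$ on the part of the ellipsoid $x^T\Sigma^{-1}x=d$ which lies in that orthant.

\begin{thm}\label{th-2}
For any $d$, any nonsingular $\Sigma$ and any $\alpha\ge\alpha_0$,
\begin{equation}\label{th-2-a}
L(\alpha-K_0)^{\frac1{\alpha-K_0}}\le R(\alpha)^{\frac1\alpha}\le L(\alpha+K_0)^{\frac1{\alpha+K_0}}.
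\end{equation}
\end{thm}

All three terms in \eqref{th-2-a} equal $1$ when $\Sigma=I$. For $d=2$ we have
$L(\alpha)=\frac12\left[(1+\rho)^{\alpha+1/2}+(1-\rho)^{\alpha+1/2}\right]$.

Theorem \ref{th-1} has the following consequences.

\begin{cor}\label{cor-1}
Let $P(x)=\prod_{j=1}^d\langle v_j,x\rangle$ with nonzero $v_1,\ldots,v_d\in\mathbb R^d$, and let $P_0(x)=x_1\cdots x_d$. Suppose that $\alpha_0\le\alpha<\beta<\infty$.

(i) With norms taken with respect to the standard Gaussian measure, or to the uniform probability measure on the unit sphere,
$$
\frac{\|P\|_\beta}{\|P\|_\alpha}\ge\frac{\|P_0\|_\beta}{\|P_0\|_\alpha}.
$$

(ii) The differential entropy of the probability density proportional to $|P(x)|^\alpha e^{-|x|^2/2}$ is at most that of the corresponding density for $P_0$.

In both statements, equality holds if and only if $v_1,\ldots,v_d$ are pairwise orthogonal.
\end{cor}

\begin{cor}\label{cor-2}
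Let $X_j\in\mathbb R^{k_j}$, $j=1,\ldots,d$, be centered and jointly Gaussian. Assume that the covariance matrix of each $X_j$ is a positive multiple of the identity; the cross-covariances are arbitrary. Then \eqref{mono} holds for $\beta>\alpha\ge\alpha_0$, where $|\cdot|$ in \eqref{ratio} is the Euclidean norm. In particular, it holds in this range for circular complex Gaussian vectors.
\end{cor}

\section{Proofs}

We may assume that all variances equal $1$. We write $\|C\|$ for the Hilbert--Schmidt norm of a matrix, $\one$ for the vector $(1,\ldots,1)^T$, and $\Av$ for the average $2^{-d}\sum_\varepsilon$.

\subsection{The sum over the orthants}

Let $\Sigma$ be nonsingular. By \eqref{crit}, the positive definite matrix $A_\varepsilon$ satisfies $A_\varepsilon\one=\one$. Put
$$
C_\varepsilon:=(A_\varepsilon-I)(A_\varepsilon+I)^{-1},\qquad \Delta_\varepsilon:=\det(I-C_\varepsilon)^{1/2}.
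$$
The matrix $C_\varepsilon$ is symmetric with spectrum in $(-1,1)$, and $I-C_\varepsilon=2(I+A_\varepsilon)^{-1}$. Hence $L(\alpha)=\Av[\Delta_\varepsilon M_\varepsilon^\alpha]$.

\begin{lem}\label{lem-sum}
For every real $\theta$ we have $\Av\det(I-\theta C_\varepsilon)=1$. Moreover,
\begin{equation}\label{sum}
\Av\left[\Delta_\varepsilon\exp\left(b\tr C_\varepsilon+\frac{\|C_\varepsilon\|^2}{80}\right)\right]\le1,\qquad |b|\le\frac1{10}.
\end{equation}
\end{lem}

\noindent{\bf Proof.} For $S\subset\{1,\ldots,d\}$, let $\Sigma_S$ be the corresponding principal submatrix, and define the $2^d\times2^d$ matrix
$$
Q_{\varepsilon S}:=\left(\frac{\det\Sigma_S}{\det(I+A_\varepsilon)}\right)^{1/2}\prod_{j\in S}u_j^\varepsilon,
$$
where empty determinants and products equal $1$. Ouimet and Greaves \cite{OG26} observed that $Q$ is orthogonal. We recall their argument. If $u$ and $u'$ are distinct solutions of \eqref{crit}, then $u-u'$ lies in the kernel of $\Sigma+\diag(1/(u_ju_j'))$. Therefore
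$$
\sum_S\det\Sigma_S\prod_{j\in S}u_ju_j'=\det\left(I+\Sigma\diag(u_ju_j')\right)=0.
$$
For $u=u'=u^\varepsilon$, the same sum equals $\det(I+A_\varepsilon)$. Thus the rows of $Q$ are orthonormal, and so are the columns.

Expanding in principal minors, we get
$$
\det(I-\theta C_\varepsilon)=\frac{\det((1+\theta)I+(1-\theta)A_\varepsilon)}{\det(I+A_\varepsilon)}
=\sum_S(1+\theta)^{d-|S|}(1-\theta)^{|S|}Q_{\varepsilon S}^2.
$$
Since $\sum_\varepsilon Q_{\varepsilon S}^2=1$ for each $S$, the sum over $\varepsilon$ is $2^d$. This proves the identity.

Now take $\theta=\frac12-b\in[0.4,0.6]$. For $|c|<1$, let
$$
\psi(c):=-\log(1-c)-c=c^2\int_0^1\frac{t\,dt}{1-tc}\ge\frac{c^2}4.
$$
Since $(1-x)/(1-\theta x)\le2/(1+\theta)$ for $|x|<1$, we have $\psi(\theta c)\le\frac{2\theta^2}{1+\theta}\psi(c)\le0.45\,\psi(c)$. It follows that
$$
\log(1-\theta c)-\frac12\log(1-c)-bc=\frac12\psi(c)-\psi(\theta c)\ge\frac{c^2}{80}.
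$$
Summing over the eigenvalues of $C_\varepsilon$, we see that the quantity averaged in \eqref{sum} is at most $\det(I-\theta C_\varepsilon)$. \hfill$\Box$

\subsection{The integral over one orthant}

Let $A$ be a positive definite $d\times d$ matrix with $A\one=\one$, and let $C:=(A-I)(A+I)^{-1}$. For $\xi\sim N(0,A)$ and $\eta\sim N(0,1)$, put
\begin{equation}\label{Theta}
\Theta(\alpha):=\log\frac{\E\left[\prod_{j=1}^d(\xi_j)_+^\alpha\right]}{\left(\E[\eta_+^\alpha]\right)^d}-\frac12\log\det(I-C).
\end{equation}
The strictly concave function $\sum_j\log x_j-\frac12x^TA^{-1}x$ attains its maximum $-d/2$ at $x=\one$, where its Hessian is $-(I+A^{-1})$. By the substitution $\xi=\sqrt\alpha\,x$ and Laplace's method, the fraction in \eqref{Theta} tends to $2^{d/2}\det(I+A)^{-1/2}$. Thus, for each fixed $A$,
\begin{equation}\label{limit}
\lim_{\alpha\to\infty}\Theta(\alpha)=0.
\end{equation}
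The main step is the following estimate, in which the dimension does not appear.

\begin{pro}\label{pro}
There exist absolute constants $\alpha_1,K_1>0$ and a continuous function $a:[\alpha_1,\infty)\to[-K_1,K_1]$, independent of $d$ and $A$, such that
$$
\left|\alpha^2\Theta'(\alpha)-a(\alpha)\tr C\right|\le K_1\|C\|^2,\qquad\alpha\ge\alpha_1.
$$
\end{pro}

\noindent{\bf Proof.} We call a smooth function $g$ on $\mathbb R$, which may depend on $\alpha$, {\it tame} if $g$ and each of its derivatives are bounded in absolute value by polynomials independent of $\alpha$, for all large $\alpha$. Sums and products of tame functions are tame. Suppose that $f$ is a fixed tame function with $f(t)=O(|t|^n)$ at $0$, where $n\ge0$ is an integer. Then $f(t)/t^n$ is tame by Taylor's formula, and hence
\begin{equation}\label{tame}
z\mapsto\alpha^{n/2}f\left(\frac z{2\sqrt\alpha}\right)\quad\mbox{is tame.}
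\end{equation}
We will use only finitely many tame functions and derivatives, and none of them depends on $d$ or $A$. Accordingly, the constants $K$ and the constants implied by $O(\cdot)$ below are absolute, and $\alpha$ is assumed to exceed an absolute constant. For such $\alpha$, all the integrals below converge, and the boundary terms in the integrations by parts vanish.

We use the bijection $z=y-\alpha/y$ from $(0,\infty)$ onto $\mathbb R$. A prime on a tame function denotes $d/dz$. With $t=z/(2\sqrt\alpha)$, we have $y=\sqrt\alpha\,(t+\sqrt{1+t^2})$ and
\begin{gather}
\log y=\frac12\log\alpha+\arsinh t,\qquad
\frac{dz}{dy}=J(z):=1+\left(\sqrt{1+t^2}-t\right)^2,\label{coord}\\
y+\frac\alpha y=2\sqrt\alpha+\frac{s(z)}{\sqrt\alpha},\qquad s(z):=2\alpha\left(\sqrt{1+t^2}-1\right).\label{coord2}
\end{gather}
By \eqref{tame}, the functions $J$, $1/J$, $\sqrt\alpha\,(J-2)$ and $s$ are tame.

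\medskip
\textbf{Step 1}: Rescaling and integration by parts.

Let $V$ have density proportional to $\prod_jx_j^\alpha\exp(-\frac12x^TA^{-1}x)$ on $(0,\infty)^d$. Let $Y_0$ have density $p(y)$ proportional to $y^\alpha e^{-y^2/2}$ on $(0,\infty)$. For $1\le j\le d$, define $w_j$ and $Y_j$ by
$$
e^{2w_j}:=\frac{\alpha\E[1/V_j]}{\E[V_j]},\qquad Y_j:=e^{w_j}V_j.
$$
Differentiating \eqref{Theta}, we get
\begin{equation}\label{der}
\Theta'(\alpha)=\sum_{j=1}^d\left(\E[\log Y_j]-\E[\log Y_0]\right)-\sum_{j=1}^dw_j.
\end{equation}
For $0\le j\le d$, put $Z_j:=Y_j-\alpha/Y_j$ and $m_j:=\E[Y_j]$. Then
\begin{equation}\label{center}
\E[Z_j]=0,\qquad m_j=\alpha\E[1/Y_j]\ge\sqrt\alpha.
\end{equation}
The equalities hold by the choice of $w_j$ for $j\ge1$, and by integration by parts for $j=0$. The inequality follows from $\E[Y_j]\E[1/Y_j]\ge1$.

The density of $Y=(Y_1,\ldots,Y_d)^T$ has the same form as that of $V$, with $A$ replaced by $B:=e^WAe^W$, where $W:=\diag(w_j)$. Put
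$$
\widetilde C=(c_{jk}):=(B-I)(B+I)^{-1},\qquad r_j:=\Big(\sum_kc_{jk}^2\Big)^{1/2}.
$$
Integration by parts gives $\E[\nabla f]=\E[f\cdot(B^{-1}Y-\alpha/Y)]$ for smooth $f=f(Y)$, where the division is coordinatewise. Taking $f=1$ shows that $m:=(m_1,\ldots,m_d)^T$ satisfies $Bm=m$, and so $\widetilde Cm=0$. Multiplying the identity by $I+\widetilde C$ and using $(I+\widetilde C)B^{-1}=I-\widetilde C$, we obtain
\begin{equation}\label{ibp}
\E[fZ_j-\partial_jf]=\E[fU_j]+\sum_kc_{jk}\E[\partial_kf],
\end{equation}
where $\partial_k=\partial/\partial y_k$ and, by \eqref{coord2} and \eqref{center},
\begin{equation}\label{U}
U_j:=\sum_kc_{jk}\left(Y_k+\frac\alpha{Y_k}-2m_k\right)=\frac1{\sqrt\alpha}\sum_kc_{jk}\left(s(Z_k)-\E[s(Z_k)]\right).
\end{equation}

\medskip
\textbf{Step 2}: Moment bounds.

The negative logarithm of the density of $Y$ has Hessian $B^{-1}+\diag(\alpha/y_j^2)$, which is at least $\diag(\alpha/y_j^2)$. The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL76} states that $\Var f\le\E\langle H^{-1}\nabla f,\nabla f\rangle$ when such a Hessian $H$ is positive definite. Since $(y\,dz/dy)^2=z^2+4\alpha$, it gives
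\begin{equation}\label{BL}
\Var f\le\sum_k\E\left[\left(4+\frac{Z_k^2}\alpha\right)\left(\frac{\partial f}{\partial z_k}\right)^2\right].
\end{equation}
Take $f=Z_j^n$. For $\alpha\ge2n^2$ we get
$$
\E[Z_j^{2n}]\le2\left(\E[Z_j^n]\right)^2+8n^2\,\E[Z_j^{2n-2}].
$$
By \eqref{center}, it follows that $\E[Z_j^2]\le8$, and by induction that $\E[Z_j^{2n}]$ is bounded in terms of $n$ alone. The same argument applies to $Z_0$. Thus every fixed moment of $g(Z_j)$ is $O(1)$ when $g$ is tame.

Next, let $g$ be tame and $G=\sum_k\lambda_k(g(Z_k)-\E[g(Z_k)])$ with $\lambda\in\mathbb R^d$. The random variable $\Gamma:=\sum_k\lambda_k^2(4+Z_k^2/\alpha)g'(Z_k)^2$ satisfies $\E[\Gamma^2]\le K|\lambda|^4$. Applying \eqref{BL} to $G$ and $G^2$, we get $\E[G^2]\le\E[\Gamma]$ and
$$
\E[G^4]\le(\E[\Gamma])^2+4\E[G^2\Gamma]\le K|\lambda|^4+K|\lambda|^2\left(\E[G^4]\right)^{1/2}.
$$
Consequently,
\begin{equation}\label{L4}
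\left(\E[G^4]\right)^{1/4}\le K|\lambda|,\qquad\mbox{and in particular}\qquad \left(\E[U_j^4]\right)^{1/4}\le Kr_j.
\end{equation}

\medskip
\textbf{Step 3}: The Stein equation.

Following Stein's method \cite{S86}, we introduce the operator $\mathcal A\varphi:=z\varphi-J\varphi'$. Since $dp/dy=-zp$, we have $d(\varphi p)/dy=-(\mathcal A\varphi)p$, and so $\E[\mathcal A\varphi(Z_0)]=0$ for tame $\varphi$. We claim that, for every tame $g$, the equation
\begin{equation}\label{stein}
\mathcal A\varphi=\hat g:=g-\E[g(Z_0)]
\end{equation}
has a tame solution. A solution is given by
$$
\varphi(z(y))=\frac1{p(y)}\int_y^\infty\hat g(z(x))p(x)\,dx=-\frac1{p(y)}\int_0^y\hat g(z(x))p(x)\,dx.
$$
Use the first integral if $y\ge\sqrt\alpha$ and the second one otherwise, and substitute $x=\tau y$. In both cases $(y^2-\alpha)(1-\tau^2)\le0$, so that
$$
\frac{p(\tau y)}{p(y)}=\tau^\alpha e^{y^2(1-\tau^2)/2}\le\frac{p(\tau\sqrt\alpha)}{p(\sqrt\alpha)}.
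$$
Write $z=z(y)$ and $\tilde z=z(\tau\sqrt\alpha)$. Then $z(\tau y)=z/\tau+\tilde zy/\sqrt\alpha$, while $y/\sqrt\alpha\le1+|z|$ and $1/\tau\le1+|\tilde z|$. Hence $1+|z(\tau y)|\le2(1+|z|)(1+|\tilde z|)$. If $|\hat g(z)|\le K(1+|z|)^n$, we conclude that
$$
|\varphi(z)|\le K(1+|z|)^{n+1}\,\frac{\E[(1+|Z_0|)^n]}{p(\sqrt\alpha)}.
$$
The density $p$ is maximal at $\sqrt\alpha$, and $\E[(Y_0-\sqrt\alpha)^2]\le\E[Z_0^2]\le8$. Thus $p(\sqrt\alpha)\ge1/16$ by Chebyshev's inequality, and $\varphi$ is bounded by a polynomial independent of $\alpha$. The same follows for its derivatives from $\varphi'=(z\varphi-\hat g)/J$. This proves the claim.

\medskip
\textbf{Step 4}: Comparison of $Z_j$ with $Z_0$.

Let $g$ be tame, let $\varphi$ be the solution of \eqref{stein} from Step 3, and let $G$ be a smooth function of $(Y_k)_{k\ne j}$. Taking $f=\varphi(Z_j)G$ in \eqref{ibp}, we get
\begin{equation}\label{key}
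\E[\hat g(Z_j)G]=\E[\varphi(Z_j)GU_j]+c_{jj}\E[(J\varphi')(Z_j)G]+\sum_{k\ne j}c_{jk}\E[\varphi(Z_j)\partial_kG].
\end{equation}
For $G=1$, this and \eqref{L4} give
\begin{equation}\label{first}
\E[g(Z_j)]=\E[g(Z_0)]+O(r_j).
\end{equation}

Let $h$ be another tame function, and take $G=\sum_{k\ne j}c_{jk}(h(Z_k)-\E[h(Z_k)])$. By \eqref{L4} and H\"older's inequality, the first two terms on the right of \eqref{key} are $O(r_j^2)$. So is the third, since $\partial_kG=c_{jk}(Jh')(Z_k)$. The left side equals $\sum_{k\ne j}c_{jk}\Cov(g(Z_j),h(Z_k))$. To include the term $k=j$, we apply \eqref{first} to $g$, $h$ and $gh$. Summing over $j$, we obtain
\begin{equation}\label{second}
\sum_{j,k}c_{jk}\Cov(g(Z_j),h(Z_k))=\Cov(g(Z_0),h(Z_0))\tr\widetilde C+O(\|\widetilde C\|^2).
\end{equation}

We now choose $g(z):=\alpha^{3/2}(\arsinh t-t)$, with $t=z/(2\sqrt\alpha)$ as before. For $\varphi_0(z):=-(z^2+4)/48$ we have
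$$
\mathcal A\varphi_0=-\frac{z^3}{48}+\frac{(J-2)z}{24}.
$$
Therefore $g=\mathcal A\varphi_0+\alpha^{-1/2}g_1$, where
$$
g_1:=\alpha^2\left(\arsinh t-t+\frac{t^3}6\right)-\frac{\sqrt\alpha\,(J-2)z}{24}
$$
is tame by \eqref{tame}. Let $\varphi_1$ be the solution of $\mathcal A\varphi_1=\hat g_1$ from Step 3. Then $\varphi:=\varphi_0+\alpha^{-1/2}\varphi_1$ is a tame solution of \eqref{stein}, and
$$
J\varphi'=-\frac z{12}+\frac{h_1}{\sqrt\alpha},\qquad\mbox{where}\quad h_1:=J\varphi_1'-\frac{\sqrt\alpha\,(J-2)z}{24}\quad\mbox{is tame.}
$$
Since $\E[Z_j]=0$, formula \eqref{key} with $G=1$ and \eqref{U} yield
$$
\sqrt\alpha\sum_{j=1}^d\E[\hat g(Z_j)]=\sum_{j,k}c_{jk}\Cov(\varphi(Z_j),s(Z_k))+\sum_jc_{jj}\E[h_1(Z_j)].
$$
By \eqref{coord} and \eqref{center}, $\E[\hat g(Z_j)]=\alpha^{3/2}(\E[\log Y_j]-\E[\log Y_0])$. Applying \eqref{second} to the first sum on the right and \eqref{first} to the second, we arrive at
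\begin{equation}\label{logs}
\alpha^2\sum_{j=1}^d\left(\E[\log Y_j]-\E[\log Y_0]\right)=a(\alpha)\tr\widetilde C+O(\|\widetilde C\|^2).
\end{equation}
Here $a(\alpha):=\Cov(\varphi(Z_0),s(Z_0))+\E[h_1(Z_0)]$ is a bounded continuous function of $\alpha$ alone.

\medskip
\textbf{Step 5}: Removing the rescaling.

By \eqref{coord2}, \eqref{center} and \eqref{first}, we have $m_j-m_0=O(r_j/\sqrt\alpha)$. The equation $Bm=m$ says that $Ae^Wm=e^{-W}m$. Since $A$ is symmetric and $A\one=\one$, it follows that $\sum_jm_j\sinh w_j=0$. Since $A$ is positive definite, it also follows that
$$
0\le\left\langle e^Wm-m_0\one,\,e^{-W}m-m_0\one\right\rangle=\sum_j(m_j-m_0)^2-2m_0\sum_jm_j(\cosh w_j-1).
$$
Using $m_0,m_j\ge\sqrt\alpha$, we get
$$
\sum_jm_j(\cosh w_j-1)\le\frac{K\|\widetilde C\|^2}{\alpha^{3/2}},\qquad \|W\|\le\frac{K\|\widetilde C\|}\alpha.
$$
Now $m_0\sum_jw_j=\sum_jm_j(w_j-\sinh w_j)+\sum_j(m_0-m_j)w_j$. We bound the first sum using $|w-\sinh w|\le\cosh w-1$, and the second one by the Cauchy--Schwarz inequality. This gives
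\begin{equation}\label{sumw}
\Big|\sum_jw_j\Big|\le\frac{K\|\widetilde C\|^2}{\alpha^2}.
\end{equation}

Finally, let $C(x):=I-2(I+e^{xW}Ae^{xW})^{-1}$ for $0\le x\le1$. This path joins $C$ to $\widetilde C$, consists of matrices of operator norm less than $1$, and satisfies $dC(x)/dx=W-C(x)WC(x)$. Hence, for large $\alpha$,
$$
\|C(x)-C\|\le2\|W\|\le\frac12\|\widetilde C\|,
$$
which implies $\|\widetilde C\|\le2\|C\|$ and $\|C(x)\|\le2\|C\|$. Moreover,
$$
|\tr\widetilde C-\tr C|\le\Big|\sum_jw_j\Big|+\|W\|\max_x\|C(x)\|\le K\|C\|^2.
$$
Together with \eqref{der}, \eqref{logs} and \eqref{sumw}, these bounds prove the proposition. \hfill$\Box$

\subsection{Proof of Theorem \ref{th-1}}

Put $K_0:=320K_1$ and $\alpha_0:=\max\{\alpha_1,2K_0\}$, and let $\alpha\ge\alpha_0$. Both sides of \eqref{th-1-a} are continuous in $\Sigma$, so we may assume that $\Sigma$ is nonsingular.

Let $\Theta_\varepsilon$ be the function \eqref{Theta} for $A=A_\varepsilon$. The vector $(u_j^\varepsilon X_j)_{j\le d}$ has law $N(0,A_\varepsilon)$, and $\E[|\eta|^\alpha]=2\E[\eta_+^\alpha]$. Splitting the numerator of \eqref{ratio} according to the signs of the $X_j$, we get
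\begin{equation}\label{split}
R(\alpha)=\Av R_\varepsilon(\alpha),\qquad R_\varepsilon(\alpha):=\Delta_\varepsilon M_\varepsilon^\alpha e^{\Theta_\varepsilon(\alpha)}.
\end{equation}

By \eqref{limit}, we can integrate the estimate of Proposition \ref{pro} from $\alpha$ to $\infty$. This gives
$$
|\alpha\Theta_\varepsilon(\alpha)-a_1(\alpha)\tr C_\varepsilon|\le K_1\|C_\varepsilon\|^2,\qquad a_1(\alpha):=-\alpha\int_\alpha^\infty\frac{a(x)}{x^2}\,dx\in[-K_1,K_1].
$$
Let $(T_\varepsilon)$ be any one of the three families
$$
\Theta_\varepsilon(\alpha),\qquad-\Theta_\varepsilon(\alpha),\qquad\Theta_\varepsilon(\alpha)-\alpha\Theta_\varepsilon'(\alpha).
$$
Then $\alpha T_\varepsilon\le b\tr C_\varepsilon+2K_1\|C_\varepsilon\|^2$, where $|b|\le2K_1$ and $b$ does not depend on $\varepsilon$. Since $4K_1/K_0=1/80$, Lemma \ref{lem-sum} gives
\begin{equation}\label{absorb}
\Av\left[\Delta_\varepsilon e^{\lambda T_\varepsilon}\right]\le1,\qquad0\le\lambda\le\frac{2\alpha}{K_0}.
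\end{equation}

Take $T_\varepsilon=\Theta_\varepsilon-\alpha\Theta_\varepsilon'$. The factor $M_\varepsilon^\alpha$ cancels in the identity
$$
\log R_\varepsilon-\alpha(\log R_\varepsilon)'=\log\left(\Delta_\varepsilon e^{T_\varepsilon}\right).
$$
We apply Jensen's inequality with the probability weights $\pi_\varepsilon:=2^{-d}R_\varepsilon/R$, and then the Cauchy--Schwarz inequality and \eqref{absorb} with $\lambda=2$. We obtain
\begin{equation}\label{jensen}
\log R-\alpha(\log R)'=\sum_\varepsilon\pi_\varepsilon\log\frac{R\,\Delta_\varepsilon e^{T_\varepsilon}}{R_\varepsilon}
\le\log\Av\left[\Delta_\varepsilon e^{T_\varepsilon}\right]\le\frac12\log\Av\Delta_\varepsilon.
\end{equation}

It remains to estimate $\Av\Delta_\varepsilon$. Let $c$ be the operator norm of $C_\varepsilon$. For $j\ne k$, the eigenvalues $\mu_1\ge\mu_2$ of the $2\times2$ principal submatrix of $A_\varepsilon$ with indices $j,k$ lie between $\frac{1-c}{1+c}$ and $\frac{1+c}{1-c}$. The product of its diagonal entries is at most $(\mu_1+\mu_2)^2/4$, so $1-\rho_{jk}^2\ge4\mu_1\mu_2/(\mu_1+\mu_2)^2$. Therefore
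$$
|\rho_{jk}|\le\frac{\mu_1-\mu_2}{\mu_1+\mu_2}\le\frac{2c}{1+c^2}\le2\|C_\varepsilon\|.
$$
Thus \eqref{sum} with $b=0$ gives $\Av\Delta_\varepsilon\le e^{-\rho_*^2/320}$. By \eqref{jensen},
\begin{equation}\label{diff}
\frac d{d\alpha}\,\frac{\log R(\alpha)}\alpha\ge\frac{\rho_*^2}{640\,\alpha^2},\qquad\alpha\ge\alpha_0.
\end{equation}
Integrating from $\alpha$ to $\beta$ yields \eqref{th-1-a}. \hfill$\Box$

\subsection{Proof of Theorem \ref{th-2}}

Let $\tau=K_0/(\alpha+K_0)$. By \eqref{split} and H\"older's inequality,
$$
R(\alpha)\le\left(\Av\left[\Delta_\varepsilon M_\varepsilon^{\alpha+K_0}\right]\right)^{1-\tau}\left(\Av\left[\Delta_\varepsilon e^{\Theta_\varepsilon(\alpha)/\tau}\right]\right)^{\tau}.
$$
Since $1/\tau\le2\alpha/K_0$, the last factor is at most $1$ by \eqref{absorb}. This is the upper bound in \eqref{th-2-a}.

Now let $\tau=K_0/\alpha$. H\"older's inequality and \eqref{absorb} with $T_\varepsilon=-\Theta_\varepsilon(\alpha)$ give
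$$
L(\alpha-K_0)=\Av\left[R_\varepsilon(\alpha)^{1-\tau}\left(\Delta_\varepsilon e^{-(1-\tau)\Theta_\varepsilon(\alpha)/\tau}\right)^\tau\right]\le R(\alpha)^{1-\tau},
$$
which is the lower bound. \hfill$\Box$

\subsection{Proofs of the corollaries}

\noindent{\bf Proof of Corollary \ref{cor-1}.} We may assume that $|v_j|=1$. Let $X_j=\langle v_j,G\rangle$, where $G$ is a standard Gaussian vector in $\mathbb R^d$. For the Gaussian norms, $R(\alpha)^{1/\alpha}=\|P\|_\alpha/\|P_0\|_\alpha$. The same holds on the sphere, because $P$ and $P_0$ are homogeneous of the same degree. Hence (i) follows from Theorem \ref{th-1}.

Put $N(\alpha):=\E[|P(G)|^\alpha]$. By homogeneity, $|x|^2$ has mean $d(1+\alpha)$ under the density in (ii). The entropy of this density is therefore
$$
\log N-\alpha(\log N)'+\frac d2(1+\alpha+\log2\pi).
$$
So the difference of the entropies for $P$ and $P_0$ is $\log R-\alpha(\log R)'$. This is at most $-\rho_*^2/640$ by \eqref{diff}, which extends to singular $\Sigma$ on letting $\beta\downarrow\alpha$ in \eqref{th-1-a}. In both parts, equality forces $\rho_*=0$. Conversely, $\rho_*=0$ gives $R\equiv1$. \hfill$\Box$

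\medskip
\noindent{\bf Proof of Corollary \ref{cor-2}.} Let $\theta_j$ be independent and uniformly distributed on the unit spheres of $\mathbb R^{k_j}$. For fixed $\theta=(\theta_1,\ldots,\theta_d)$, let $R_\theta$ be the ratio \eqref{ratio} for the real Gaussian vector $(\langle\theta_j,X_j\rangle)_{j\le d}$. The mean of $|\langle\theta_j,x\rangle|^\alpha$ over $\theta_j$ is a constant multiple of $|x|^\alpha$, and the law of $\langle\theta_j,X_j\rangle$ does not depend on $\theta_j$. Hence $R(\alpha)=\E_\theta[R_\theta(\alpha)]$. By Theorem \ref{th-1} and Jensen's inequality,
$R(\beta)\ge\E_\theta[R_\theta(\alpha)^{\beta/\alpha}]\ge R(\alpha)^{\beta/\alpha}$. \hfill$\Box$

\section{Remarks}

\begin{rem}
For $d=2$, inequality \eqref{mono} holds for all $0<\alpha<\beta$. By continuity, we may assume that $|\rho|=\tanh t<1$. Put $\lambda=\alpha+\frac12$. By \eqref{nab} and Pfaff's transformation, $R(\alpha)=(\cosh t)^{-\lambda}v(t)$, where
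$$
v(t):=\sqrt{\cosh t}\;F\left(-\frac\alpha2,\frac{1+\alpha}2;\frac12;-\sinh^2t\right).
$$
The hypergeometric equation becomes $v''=(\lambda^2+\frac14\cosh^{-2}t)v$, with $v(0)=1$ and $v'(0)=0$. Equivalently,
$$
v(t)=\cosh\lambda t+\int_0^t\frac{\sinh\lambda(t-x)}\lambda\,\frac{v(x)}{4\cosh^2x}\,dx.
$$
Iteration expresses $v(t)$ as a sum of integrals of products of log-convex functions of $\lambda$. Hence $\log R$ is convex. Since it vanishes at $\alpha=0$, the function $\alpha^{-1}\log R(\alpha)$ is nondecreasing. For example, $R(\alpha)\ge(1+2\rho^2)^{\alpha/2}$ for $\alpha\ge2$, and the opposite inequality holds for $0<\alpha\le2$.
\end{rem}

\begin{rem}
We have not been able to answer the following question for $d\ge3$:

Does \eqref{mono} hold for all $0<\alpha<\beta$ and all centered real Gaussian vectors with positive variances?

Our proof needs the error in Proposition \ref{pro} to be smaller than the quadratic gain in Lemma \ref{lem-sum}, and this is what restricts it to large $\alpha$. It also uses that the exponents are equal, so that a single function $a(\alpha)$ serves for all coordinates.
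\end{rem}

\end{document}
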